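# Stochastic Interpolants with Lévy Sources Generate Discontinuous Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The well-posedness theory of generative models on function spaces compares the data with a Gaussian random function. It leaves out data with jumps at random places, such as layered media and material interfaces. We show that the freedom of stochastic interpolants to start from a non-Gaussian source removes this restriction.

Consider any random function consisting of a Cameron–Martin part and finitely many jumps, none at a fixed place, subject to moment bounds. We construct an independent, function-valued, infinitely divisible source for which the bridge SDE has a strong solution that samples the target exactly. The solution is unique among those whose marginals are dominated by the interpolant's, and discretisations driven by the same noise converge to it. This holds for every diffusion strength, including the ODE. The jump heights must either satisfy a Fisher information bound or carry a multiplicative noise that vanishes at the final time.

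We also prove that sources with finitely many jumps always fail. On an interval, one explicit Lévy process works exactly when the jump locations have densities. Without the multiplicative noise, no independent source at all gives a well-posed bridge to a unit step at a uniformly random place.

# Chapter 1. Introduction

## 1.1 Motivation and Overview

Yu (2025) extends stochastic interpolants (SIs) to Hilbert spaces, with PDE-based inverse problems as the main application. The chief advantage of SIs over diffusion models is that the source distribution is arbitrary. The well-posedness theory, however, makes no use of this freedom. It conditions on the source and places the target in the Cameron–Martin space of the noise.

We ask whether a different source can enlarge the class of laws that a function-valued model generates. Functions with jumps are the natural test. Continuous noise leaves a jump visible at every positive time, so the exact drift can rescale a jump but cannot create one. Every jump of the sample must therefore exist immediately after time zero, and a continuous source cannot supply it.

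Our remedy is a source with infinitely many small jumps, among which those of the target are hidden. Near time zero, each jump of the target competes with very many source jumps of similar size. The drift is then insensitive to any one of them. We turn this insensitivity into uniqueness at the singular initial time.

## 1.2 Contributions

1. We construct a source for every target with finitely many jumps, none at a fixed place, under moment bounds. We prove that the bridge is well-posed on the closed time interval (Theorem 8). No log-concavity, independence of coordinates, or density of the jump locations is required.
2. We prove that the sample produced from a given seed converges as the resolution grows (Theorem 8).
3. We show that the ingredients of the construction cannot be dropped (Theorem 12).
4. For piecewise $H^1$ functions on an interval, we give a single Lévy source and characterise the location laws that it generates (Corollary 13).

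## 1.3 Outline

Chapter 2 fixes the setting and reviews earlier work. Chapter 3 presents the construction and results. Chapter 4 gives applications and limitations. Appendix A contains the full proofs.

# Chapter 2. Background and Preliminaries

## 2.1 Stochastic Interpolants in Hilbert Spaces

Let $\Omega=(0,1)^d$ and $H=L^2(\Omega)$. Let $C$ be a positive-definite trace-class operator such that $\mathrm N(0,C)$ is carried by the continuous functions on $\overline\Omega$. Its Cameron–Martin space $H_C$ has norm $\|\cdot\|_C$ and embeds continuously in these functions.

Let $I_t$ be a random $C^1$ path from a source $\xi_0$ to a target $\xi_1$, with $\mathbb E\|\xi_0\|+\sup_t\mathbb E\|\dot I_t\|<\infty$. The interpolant is $x_t=I_t+\gamma(t)z$, where $z\sim\mathrm N(0,C)$ is independent of $I$. Its law is $\mu_t$. Yu (2025) takes $I_t=\alpha(t)\xi_0+\beta(t)\xi_1$. The marginal bridge SDE (MB-SDE) is

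$$
\mathrm dX_t=f(t,X_t)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dW_t,\qquad
f(t,x)=\mathbb E\Big[\dot x_t-\frac{\varepsilon}{\gamma(t)}z\;\Big|\;x_t=x\Big],
\tag{2.1}
$$

where $\varepsilon\ge0$ and $W$ is a $C$-Wiener process independent of $X_0\sim\mu_0$.

We assume $\alpha,\beta,\gamma^2\in C^1[0,1]$, with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=\gamma(0)=\gamma(1)=0$. On $(0,1)$, the functions $\alpha$ and $\beta$ are positive, and

$$\tau(t):=\log\big(\beta(t)/\alpha(t)\big)$$

has positive derivative. We assume that either $\gamma>0$ on $(0,1)$ and $\int_0^1(|\dot\gamma|+\varepsilon/\gamma)\,\mathrm dt<\infty$, or $\gamma\equiv0$ and $\varepsilon=0$. In the second case $\varepsilon/\gamma$ is read as zero, and (2.1) is flow matching. The usual schedule $\alpha=1-t$, $\beta=t$, $\gamma=\sqrt{bt(1-t)}$ qualifies for every $\varepsilon$.

The drift is determined only $\mu_t(\mathrm dx)\,\mathrm dt$-almost everywhere, so uniqueness must be stated for processes that do not see null sets. We use the bounded compression condition of Ambrosio (2004).

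**Definition 1.** A *solution* is a continuous $H$-valued process satisfying (2.1) in integral form. It is

- *admissible* if $\mathrm{Law}(X_t)\le K\mu_t$ for all $t$ and some constant $K$;
- *exact* if $\mathrm{Law}(X_t)=\mu_t$ for all $t$;
- *strong* if it is adapted to the completed filtration of $(X_0,W)$.

The MB-SDE is *well-posed* if it has an exact strong solution on $[0,1]$, and any two admissible solutions with the same $(X_0,W)$ agree almost surely.

## 2.2 Mathematical Preliminaries

Besides standard facts about Gaussian measures, we use three published results.

**Mecke formula** (Last and Penrose, 2017, Theorem 4.4). If $\omega$ is a Poisson process with diffuse $\sigma$-finite intensity $\Pi$, and $\Xi\ge0$ is measurable, then

$$
\mathbb E\sum_{F\subset\omega\text{ finite}}\Xi(\omega,F)=\sum_{k\ge0}\frac1{k!}\int\mathbb E\,\Xi(\omega\cup F,F)\,\Pi^{\otimes k}(\mathrm dF).
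$$

**Superposition principle** (Trevisan, 2016, Theorem 2.5). Suppose a weakly continuous curve of probability measures on $\mathbb R^N$ solves a Fokker–Planck equation whose coefficients are integrable along the curve. Then it is the curve of marginals of a solution to the associated martingale problem.

**Maximal inequality** (Stein and Strömberg, 1983). The centred Hardy–Littlewood maximal operator over Euclidean balls is bounded on $L^2(\mathbb R^n)$, uniformly in $n$.

## 2.3 Related Works

**Generative models on function spaces.** Lim et al. (2023) and Kerrigan et al. (2024) use trace-class Gaussian noise. Pidstrigach et al. (2024) prove uniqueness for data that are bounded in $H_C$ or have a regular density with respect to a Gaussian. Chen and Vanden-Eijnden (2025) prove well-posedness of the ODE before the final time, for Gaussian targets and for targets bounded in $H_C$. Yu (2025) and Yu et al. (2026) assume targets in $H_C$, and obtain uniqueness when their coordinates are independent. Shikhman (2026) studies discretisation consistency of functional flow matching.

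These results can accommodate jumps if one uses white noise and enlarges the state space. The intermediate states are then distributions rather than functions. We keep them in $H$.

**Choice of source.** Chen et al. (2026) optimise over Matérn sources. Lévy noise and other non-Gaussian sources have been studied in finite dimensions (Yoon et al., 2023; Zhou et al., 2026). The closest idea to ours is in Lalanne et al. (2026). They show that their flow preserves the regularity of its source process, and they model a discontinuity at a known place by building it into the source. Here the number and places of the jumps are random and must themselves be generated.

**Techniques.** Adding points to a Poisson process changes its law absolutely continuously, a classical property known as insertion tolerance (see Holroyd and Soo, 2013). Two-point estimates by maximal functions go back to Hajłasz (1996) and, for flows, to Crippa and De Lellis (2008). Our argument at time zero is of the type introduced by Nagumo (1926). The passage from uniqueness to strong solutions and convergence follows Yamada and Watanabe (1971) and Gyöngy and Krylov (1996).

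# Chapter 3. Construction and Well-Posedness

We first describe the targets and construct the source. We then state the main theorem and show why the construction takes this form.

## 3.1 Framework

### 3.1.1 Targets with Jumps

**Definition 2.** A *dictionary* is a Borel set $E\subset H$ of functions bounded by one, called *atoms*, with the following property. For each $v\in E$ there is a sequence $\lambda_k\in H$, bounded in $L^1$, such that $\langle\lambda_k,v\rangle\to1$, while $\langle\lambda_k,x\rangle\to0$ whenever $x$ is another atom or is continuous on $\overline\Omega$.

The steps $\mathbf 1_{(y,1)}$, $0<y<1$, form a dictionary on $(0,1)$. One takes $\lambda_k$ to be the difference of averages over short intervals on either side of $y$. Chapter 4 gives examples for $d\ge2$.

Let $\mathbb B$ consist of the functions $x=G+\sum_v(\Delta_vx)\,v$ with $G$ continuous on $\overline\Omega$ and

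$$\|x\|_{\mathbb B}:=\|G\|_\infty+\sum_v|\Delta_vx|<\infty .$$

The decomposition is unique because $\Delta_vx=\lim_k\langle\lambda_k,x\rangle$. It is a Borel function of $x$ by the Lusin–Souslin theorem. Put $S(x)=\{v:\Delta_vx\ne0\}$. We fix a Borel linear order on $E$ and use it to list finite sets.

Our targets have the form

$$\xi_1=h+\sum_{v\in S}a_vv,$$

where $h\in H_C$, the set $S\subset E$ is finite, and the heights $a_v$ are nonzero. All three are random and may be dependent.

**Definition 3.** Let $\sigma\in C^1[0,1]$ satisfy $\sigma(1)=0$, and let $g=(g_v)_{v\in S}$ be independent standard normals. For a source $\xi_0$ independent of $(\xi_1,g,z)$, the *interpolant with height noise $\sigma$* is

$$
x_t=\alpha(t)\xi_0+\beta(t)\Big(h+\sum_{v\in S}a_ve^{\sigma(t)g_v}v\Big)+\gamma(t)z. \tag{3.1}
$$

Always $x_0=\xi_0$ and $x_1=\xi_1$. For $\sigma\equiv0$, this is the interpolant of Yu (2025) with the independent coupling.

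Write $\vartheta_v=\log|a_v|$. For a finite vector $u$ and an exponent $\kappa$, put

$$V(u)=1+\sum_i\big(e^{\kappa u_i}+e^{-\kappa u_i}\big).$$

**Hypothesis 4.**

i. No jump has a fixed place: $\mathbb P(v\in S)=0$ for every $v\in E$.

ii. For some $\kappa\in(0,1]$, we have $\mathbb E\|h\|_C^2+\mathbb E\sum_v|a_v|+\mathbb E\,V(\vartheta)^4<\infty$.

iii. One of the following holds.

   (a) $\sigma>0$ on $[0,1)$.

   (b) $\sigma\equiv0$. Given $S$, $h$ and the signs of the heights, $\vartheta$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^S)$, and $\mathbb E\big[V(\vartheta)^4|\nabla\log p(\vartheta)|^2\big]<\infty$.

Case (a) is a design choice and asks nothing further of the data. If the heights take finitely many values, the condition on $V$ just says $\mathbb E|S|^4<\infty$.

### 3.1.2 Lévy Sources

Jumps may be rigidly related, as are the two ends of a box of fixed width. The source must then contain groups of jumps that obey the same relation. For measures on finite subsets of $E$, let $*$ denote the image of the product measure under union.

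**Definition 5.** A probability measure $\nu$ on nonempty finite subsets of $E$ is a *cluster law* if there is a Borel family $\mathcal C$ with the following property. For independent $c_1,\dots,c_k\sim\nu$, almost surely the $c_i$ are disjoint members of $\mathcal C$, and every member of $\mathcal C$ contained in their union is contained in one $c_i$. A random set $S$ is *$\nu$-compatible* if

$$\mathrm{Law}(S)\ll\delta_\emptyset+\sum_{k\ge1}\nu^{*k}.$$

The clusters can thus be recovered from their union as its maximal subsets in $\mathcal C$. Any nonatomic law on singletons is a cluster law.

**Lemma 6.** *Suppose $S$ satisfies Hypothesis 4(i) and is not almost surely empty. There is a cluster law $\nu$ such that every random set with law absolutely continuous with respect to $\mathrm{Law}(S)$ is $\nu$-compatible.*

*Proof (sketch).* We take the law of a random subset of $S$ and keep the part that is singular to all independent unions of such subsets. See Section A.1. ∎

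For $\theta\in\mathbb R^k$, define

$$
\rho(\theta)=\frac1{e^{\theta_1/2}+e^{3\theta_1}}\prod_{i=2}^ke^{-4|\theta_i-\theta_{i-1}|}.
$$

**Definition 7.** Let $\bar\nu$ be a cluster law $\nu$ with independent uniform signs $s_v$ attached to the atoms. Let $\omega$ be a Poisson process of pairs $(c,\theta)$, with $c$ a signed cluster and $\theta\in\mathbb R^c$, of intensity $\Pi=\bar\nu(\mathrm dc)\,\rho(\theta)\,\mathrm d\theta$. The *Lévy source* of $\nu$ is

$$
\xi_0=z'+\sum_{(c,\theta)\in\omega}\ \sum_{v\in c}s_ve^{\theta_v}v,
$$

where $z'\sim\mathrm N(0,C)$ is independent of $\omega$.

We use three properties of $\rho$.

- **(R1)** $|\log\rho(\theta)-\log\rho(\theta')|\le8|\theta-\theta'|_1$.
- **(R2)** For each $k$, $\rho(u+\tau\mathbf 1)\to\infty$ as $\tau\to-\infty$, locally uniformly in $u\in\mathbb R^k$.
- **(R3)** For $q=1,2$, the integral $\int_{\mathbb R^k}(\sum_ie^{\theta_i})^q\rho(\theta)\,\mathrm d\theta$ is $O(k^2(2/3)^k)$.

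The last follows from $\int_{\mathbb R}e^{qy-4|y|}\mathrm dy\le2/3$ for $q=0,1,2$. It gives $\mathbb E\|\xi_0\|_{\mathbb B}^2<\infty$, so the source is almost surely a bounded function.

## 3.2 Existence and Uniqueness of Strong Solutions

Let $P_N$ be any finite-rank orthogonal projections increasing to the identity, for example pixel averages on nested grids. The *discretised MB-SDE* is (2.1) for the interpolant $P_Nx_t$. Its noise is $P_NW$ and its drift is

$$f_N(t,x)=\mathbb E[P_Nf(t,x_t)\mid P_Nx_t=x].$$

**Theorem 8.** *Assume Hypothesis 4. Let $\xi_0$ be the Lévy source of any cluster law with which $S$ is compatible, for instance that of Lemma 6. Then, for every schedule and every $\varepsilon$ allowed in Section 2.1:*

1. *The MB-SDE is well-posed. In particular, its solution satisfies $X_1\sim\mu_1$.*
2. *The discretised MB-SDE has a unique strong solution $X^N$ from $P_NX_0$, and $\sup_{t\le1}\|X_t^N-X_t\|\to0$ in probability.*

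The theorem is deduced in Section A.5 from the next three results.

**Lemma 9.** *For every interpolant as in Section 2.1, the discretised MB-SDEs have exact solutions. These solutions, together with their driving noises, are tight on path space. Every limit point is an exact solution of (2.1).*

*Proof (sketch).* We combine the superposition principle with the martingale convergence of $f_N$ to $f$. See Section A.2. ∎

**Lemma 10.** *Assume Hypothesis 4(i–ii), and let the source in (3.1) satisfy $\mathbb E\|\xi_0\|_{\mathbb B}<\infty$. Along any admissible solution, the atoms of $X_t$ and the signs of their coefficients do not depend on $t\in(0,1)$.*

*Proof (sketch).* Each coefficient solves a linear equation with a locally integrable rate. See Section A.3. ∎

**Proposition 11.** *In the setting of Theorem 8, two admissible solutions on $[0,\bar t]$, $\bar t<1$, with the same $(X_0,W)$ agree almost surely.*

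*Proof (sketch).* The drift is an average over the possible choices of which visible clusters belong to the target. We compare these posteriors along two solutions in Hellinger distance. For a suitable distance $D_t$ between the solutions, this gives $\dot D_t\le\Lambda_tD_t$.

We do not need $\Lambda$ to be integrable at zero. By (R2), no single cluster has much influence at early times, so $\int_{t_0}^{\bar t}\Lambda=o(|\tau(t_0)|)$ in mean. Meanwhile $D_{t_0}$ is of order $e^{-\kappa|\tau(t_0)|}$. Letting $t_0\to0$ proves uniqueness. See Section A.4. ∎

## 3.3 Necessity of the Construction

On $(0,1)$, we call the Lévy source of the uniform law on single steps the *standard source*. Its jump part is the Lévy process with Lévy measure $\frac12(|b|^{3/2}+|b|^4)^{-1}\mathrm db$. Compatibility with it means that the *jump locations have densities*: given their number, their joint law is absolutely continuous.

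**Theorem 12.** *Assume Hypothesis 4(i–ii) and $\mathbb P(S\ne\emptyset)>0$.*

1. *Suppose the source has finitely many atoms almost surely and $\mathbb E\|\xi_0\|_{\mathbb B}<\infty$. Then there is no exact strong solution, for any $\sigma$ and $\varepsilon$. This includes every Gaussian source with continuous paths.*

*For the dictionary of steps on $(0,1)$, there is an admissible solution with $\mathrm{Law}(X_1)\ne\mu_1$ in each of the following cases.*

2. *The source is any integrable $L^2$-valued random variable and $\sigma\equiv0$. The jump locations almost surely avoid each given Lebesgue-null set, and with positive probability some height lies in a fixed Lebesgue-null set.*
3. *The source is standard and the jump locations do not have densities.*

*Proof (sketch).* In (1), the target's jumps exist immediately after time zero and are independent of the source. In (2) and (3), $x_t$ reveals a nontrivial event about the target, so conditioning on that event leaves the drift unchanged. See Section A.6. ∎

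Now let $C$ be the covariance of Brownian motion with a standard normal initial value. Then $H_C=H^1(0,1)$, and our targets are precisely the random piecewise $H^1$ functions. Theorems 8 and 12(3) give the following.

**Corollary 13.** *For a piecewise $H^1$ target satisfying Hypothesis 4, the MB-SDE from the standard source is well-posed if and only if the jump locations have densities.*

# Chapter 4. Applications and Limitations

## 4.1 Bayesian Inverse Problems

Apply Lemma 6 to a prior satisfying Hypothesis 4(i–ii). With height noise, the resulting source serves every posterior with a bounded likelihood. No regularity of the forward map is needed, and the source does not depend on the observation.

Height noise is often unnecessary. Take a Poisson number of uniformly placed steps with independent standard normal heights, plus an independent Gaussian element of $H^1$. Let the likelihood be $e^{-\Phi}$, where $\Phi\ge0$ is $C^1$ on $L^2$ with polynomially growing derivative. Then

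$$\partial_{\vartheta_v}\log p=1-a_v^2-a_vD\Phi(\xi_1)[v],$$

so case (b) holds with $\kappa=1/8$. The linear interpolant from the standard source therefore generates the posterior. By Theorem 12(1), no continuous source gives an exact strong solution.

The observation should enter the drift as a separate input. The conditional bridge of Yu (2025) reduces the source to a point, and Theorem 12(1) applies whenever that point is a continuous function.

## 4.2 Interfaces in Higher Dimensions

A connected real-analytic hypersurface that is closed in $\Omega$ has two sides. Any Borel family of indicators of such sides, at most one per hypersurface, is a dictionary. Indeed, distinct hypersurfaces meet in a set of zero surface measure. We can thus take $\lambda_k$ to be the difference of averages over thin collars on the two sides of a compact piece.

Now threshold a random analytic field with nonatomic one-point laws, at a level that is almost surely regular. Suppose the number of interface components has a finite fourth moment and $H_C$ contains the constants. The resulting two-phase field is a constant plus finitely many signed atoms, and it satisfies Hypothesis 4(i–ii). With height noise, Theorem 8 generates it exactly. Fields of this kind are level-set models of permeability in Darcy flow.

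## 4.3 Limitations

Uniqueness is proved in the admissible class. The results concern exact drifts and their discretisations, and we give no error bound for learned drifts. Height noise requires the jumps of each training sample to be known. We do not treat targets with infinitely many jumps, or general non-analytic interfaces such as Matérn level sets.

# Appendix A. Mathematical Proofs

## A.1 Proof of Lemma 6

Define finite measures on nonempty finite subsets of $E$ by

$$
m(A)=\mathbb E\big[2^{-|S|}\#\{c\in A:c\subseteq S\}\big],\qquad r=\sum_{k\ge2}2^{-k}m^{*k}.
$$

A family $A$ is $m$-null exactly when almost surely no subset of $S$ belongs to it. We record two facts.

1. If $A$ is $m$-null, so is the family of sets having a subset in $A$.
2. By Hypothesis 4(i) and Fubini's theorem, $m\otimes m$-almost every pair of sets is disjoint.

The Lebesgue decomposition gives a Borel family $\mathcal C$ with $r(\mathcal C)=0$ and $m|_{\mathcal C^c}\ll r$. The restriction $m|_{\mathcal C}$ is nonzero, because $m$ charges singletons and $r$ does not. Let $\nu$ be its normalisation.

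Take independent $c_1,\dots,c_k\sim\nu$. Almost surely they are disjoint members of $\mathcal C$. List the nonempty subsets of each $c_i$ using the order on $E$. By fact 1, each listed subset has a law absolutely continuous with respect to $m$. A union of such subsets from at least two clusters thus has a law absolutely continuous with respect to $r$, and is almost surely outside $\mathcal C$. Hence $\nu$ is a cluster law.

Let $m_n$ and $r_n$ be the restrictions to sets of size $n$. Then $m_n\ll\nu+r_n$. By fact 2, $r_n$ is a finite combination of convolutions of measures $m_{n'}$ with $n'<n$. Convolution preserves absolute continuity, so induction on $n$ gives $m\ll\sum_{k\ge1}\nu^{*k}$. Finally, $\mathrm{Law}(S)\ll\delta_\emptyset+m$. ∎

## A.2 Proof of Lemma 9

The assumptions of Section 2.1 give $\int_0^1\mathbb E\|f(t,x_t)\|\,\mathrm dt<\infty$. For a smooth compactly supported $\varphi$ on $P_NH$, Gaussian integration by parts gives

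$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi(P_Nx_t)=\mathbb E\big[\langle\nabla\varphi,f_N\rangle+\varepsilon\operatorname{Tr}(P_NCP_N\nabla^2\varphi)\big](t,P_Nx_t).
$$

The superposition principle provides an exact solution $X^N$. Its driving noise $W^N$ has the law of $P_NW$ and is independent of $X^N_0$. If $\varepsilon=0$, we adjoin such a noise.

By martingale convergence, $f_N(t,P_Nx_t)\to f(t,x_t)$ in $L^1(\mathrm dt\otimes\mathbb P;H)$. The variables $f_N(t,X_t^N)$ are therefore uniformly integrable for $\mathrm dt\otimes\mathbb P$. For each $k$, this makes the paths $\int_0^\cdot P_kf_N(s,X_s^N)\,\mathrm ds$ tight. The remainder satisfies

$$
\mathbb E\sup_t\Big\|\int_0^t(1-P_k)f_N(s,X^N_s)\,\mathrm ds\Big\|\le\int_0^1\mathbb E\|(1-P_k)f(s,x_s)\|\,\mathrm ds,
$$

which tends to zero as $k\to\infty$, uniformly in $N$. The pairs $(X_0^N,W^N)$ converge in law, so $(X^N,W^N)$ is tight.

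Let $(X,W)$ be a limit point. Then $X_t\sim\mu_t$, and $W$ is a $C$-Wiener process independent of $X_0$. For bounded continuous $\tilde f$, passing to the limit in the equation for $X^N$ gives

$$
\mathbb E\Big[1\wedge\Big\|X_t-X_0-\int_0^t\tilde f(s,X_s)\,\mathrm ds-\sqrt{2\varepsilon}W_t\Big\|\Big]\le\int_0^1\mathbb E\|(f-\tilde f)(s,x_s)\|\,\mathrm ds.
$$

Letting $\tilde f\to f$ in $L^1(\mu_s(\mathrm dx)\,\mathrm ds)$ shows that $X$ solves (2.1). ∎

## A.3 Proof of Lemma 10

By independence and Hypothesis 4(i), the source and target almost surely share no atom. Put $b_v=\Delta_vx_t/\alpha(t)$. The logarithmic time derivative of $|b_v|$ is $\dot\tau+\dot\sigma g_v$ for a target atom and zero for a source atom. Enumerating the atoms of $x_t$ measurably and conditioning on $x_t$ gives

$$
f=f^{\mathrm c}+\sum_v(\dot\alpha+\alpha B_v)\,b_v\,v,\qquad
B_v=\mathbb E\big[(\dot\tau+\dot\sigma g_v)\mathbf 1_{v\in S}\mid x_t\big], \tag{A.1}
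$$

where $f^{\mathrm c}$ is a continuous function. Jensen's inequality gives $\int_0^1\mathbb E\|f(t,x_t)\|_{\mathbb B}\,\mathrm dt<\infty$. Also $\sup_v|B_v|\le\dot\tau+|\dot\sigma|\,\mathbb E[\,|g|\mid x_t]$.

Let $X$ be admissible. Outside one null event, the following statements all hold:

- $X_0\in\mathbb B$, and every $W_t$ is a continuous function;
- for almost every $t$, we have $X_t\in\mathbb B$ and (A.1) holds at $X_t$;
- $\|f(t,X_t)\|_{\mathbb B}$ is integrable in time, and $\sup_v|B_v|$ is locally integrable for $t\in(0,1)$.

Fix such an outcome and any $v\in E$. Apply the functionals $\lambda_k$ of Definition 2 to (2.1). By dominated convergence, for every $t<1$,

$$
\alpha(t)b_v(t):=\lim_k\langle\lambda_k,X_t\rangle=\Delta_vX_0+\int_0^t\Delta_vf(s,X_s)\,\mathrm ds.
$$

Thus $b_v$ is absolutely continuous, including at time zero, and

$$
\dot b_v=B_vb_v\quad\text{for almost every }t. \tag{A.2}
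$$

Hence $b_v$ either vanishes throughout $(0,1)$ or keeps a strict sign there. Only countably many $b_v$ are nonzero. Subtracting their absolutely convergent sum from (2.1) shows that $G_t=X_t-\alpha\sum_vb_vv$ satisfies

$$
\mathrm dG_t=f^{\mathrm c}(t,X_t)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dW_t. \tag{A.3}
$$

In particular $G_t$ is a continuous function for every $t<1$, so the $\alpha b_v$ are the coefficients of $X_t$. ∎

## A.4 Proof of Proposition 11

Throughout, $0<t\le\bar t$. Constants implicit in $\lesssim$ may depend on $\bar t$, the model and the admissibility constants, but not on $t$.

**Step 1: The posterior.** By compatibility, the signed atoms of the target split uniquely into a finite family $F$ of signed clusters. This family has a density $j$ with respect to $\sum_k\bar\nu^{\otimes k}/k!$.

Define a latent variable by $\ell=(h,\vartheta)$ in case (a) and $\ell=h$ in case (b). Let $Q(\mathrm d\ell\mid F)$ be its conditional law. Let $p_t(u\mid F,\ell)$ be the conditional density of $u=\vartheta+\sigma(t)g$. In case (a) we regard $g=(u-\vartheta)/\sigma$ as a function of $(u,\ell)$. In case (b) we set $g=0$.

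We have $x_t=G+\alpha\sum_vs_ve^{\theta_v}v$, where $G=\beta h+\alpha z'+\gamma z$. The sum runs over a configuration $\omega$ consisting of the source clusters and the clusters of $F$. On the latter, $\theta_v=\tau+u_v$. We write $u_v=\theta_v-\tau$ for all atoms of $\omega$.

Put $\Gamma^2=\alpha^2+\gamma^2$, which is bounded below on $[0,\bar t]$. Under a reference law $\mathbb P_0$, let $\omega$ be Poisson with intensity $\Pi$, and let $G\sim\mathrm N(0,\Gamma^2C)$ be independent of it. The Cameron–Martin density is

$$
e_t(h,G)=\exp\Big(\frac{\beta}{\Gamma^2}\langle h,G\rangle_C-\frac{\beta^2}{2\Gamma^2}\|h\|_C^2\Big).
$$

Here $\langle h,G\rangle_C$ is the limit of its partial sums in an eigenbasis of $C$, and we set $e_t=0$ where the limit does not exist. Existence of the limit is unaffected by adding an element of $H_C$ to $G$.

For each finite subfamily $F$ of $\omega$, define $\psi\ge0$ by

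$$
\psi(F,\ell)^2=\frac{j(F)\,p_t(u_F\mid F,\ell)\,e_t(h,G)}{\prod_{c\in F}\rho(\theta_c)}. \tag{A.4}
$$

Below, an unadorned $\int$ means summation over $F$ together with integration against $Q(\mathrm d\ell\mid F)$. By the Mecke and Cameron–Martin formulas, $\mathbb E\,\Xi(\omega,G,F,\ell)=\mathbb E_0\int\Xi\,\psi^2$ for all measurable $\Xi\ge0$.

Hence $(\omega,G)$ has density $L=\int\psi^2$ with respect to $\mathbb P_0$. By Definition 5, it is almost surely determined by $x_t$. The posterior of $(F,\ell)$ given $x_t$ has density $\pi=\psi^2/L$, and

$$
\mathbb E[Z/L]\le\mathbb E_0Z\quad\text{for every }Z=Z(\omega,G)\ge0. \tag{A.5}
$$

Regressing $z'$ and $z$ on $\alpha z'+\gamma z$ gives

$$
f^{\mathrm c}=\chi G+(\dot\beta-\chi\beta)\int h\,\pi,\qquad \chi=\frac{\alpha\dot\alpha+\gamma\dot\gamma-\varepsilon}{\Gamma^2}. \tag{A.6}
$$

The function $\chi$ is bounded on $[0,\bar t]$. Since $\beta=\alpha e^\tau$ and $\kappa\le1$, we also have $|\dot\beta-\chi\beta|\lesssim e^{\kappa\tau}(1+\dot\tau)$.

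**Step 2: Two posterior quantities.** Define

$$M^2=\int\big(\|h\|_C^2+V(u_F)^2(1+|g|)^2\big)\pi\ \ge1.$$

Averaging over $g$ and using the Cauchy–Schwarz and Minkowski inequalities gives

$$
\mathbb E_g\big[V(\vartheta+\sigma g)^2(1+|g|)^2\big]\lesssim V(\vartheta)^2(1+|S|)\le V(\vartheta)^3. \tag{A.7}
$$

Thus $\mathbb EM^2\lesssim1$.

Lemma 14 below provides a function $\hat p_t\ge p_t$ that controls the increments of $\sqrt{p_t}$. Define $\hat\psi$ by (A.4) with $\hat p_t$ in place of $p_t$, and set

$$
R=\frac1L\sup_{c\in\omega}\int\mathbf 1_{c\in F}\,V(u_F)^2\,\hat\psi^2. \tag{A.8}
$$

This measures the largest influence of a single cluster. By Lemma 15 below, $\eta(t):=\mathbb ER$ is bounded and tends to zero as $t\to0$. By admissibility, the bounds on $\mathbb EM^2$ and $\mathbb ER$ hold up to a constant when $M$ and $R$ are evaluated along a solution.

**Step 3: Common coordinates.** Let $X$ and $X'$ be the two solutions. Quantities evaluated along $X'$ carry a prime. By Lemma 10, the signed clusters of $X_t$ do not depend on $t>0$.

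We claim that in each cluster, the values $b_v(0)$ are either all zero or all nonzero. Suppose otherwise. Then for some rational $a>0$, every $a'>0$ and all small $t$, the state $X_t$ has a cluster containing one atom with $|b_v|>a$ and another with $|b_v|<a'$. The target's coefficients in $x_t$ tend to zero as $t\to0$. So Fatou's lemma and admissibility bound the probability of this event by $K$ times the probability that the source has such a cluster. That probability tends to zero with $a'$, because the source has only finitely many coefficients larger than $a$. This proves the claim.

Every atom of $X_0$ is an atom of $X_t$, by continuity. A cluster of $X_t$ contained in $S(X_0)$ is maximal there too. Therefore every cluster of $X_0$ is a cluster of both solutions, and any other cluster starts with zero coefficients.

Index coordinates by pairs $i=(c,v)$, where $c$ is a signed cluster of either solution and $v\in c$. Write $i\in F$ if $c\in F$. Set $y_i=|b_v|^\kappa$ if $c$ is a cluster of $X$, and $y_i=0$ otherwise. Then $y(0)=y'(0)$, and (A.2) gives

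$$
\dot y_i=\kappa e^{\kappa\tau}\int A_i\,\pi,\qquad A_i=\mathbf 1_{i\in F}\,e^{\kappa u_i}(\dot\tau+\dot\sigma g_i). \tag{A.9}
$$

Note that $|A|_1\lesssim(1+\dot\tau)V(u_F)(1+|g|)$. Hence $y-y'$ is an absolutely continuous path in $\ell^1$.

The Wiener process cancels in $G-G'$. By (A.3), (A.6) and variation of constants, $G-G'$ is an absolutely continuous path in $H_C$ starting at zero. Define

$$D_t=|y-y'|_1+\|G-G'\|_C.$$

Taking expectations in the integrated equations gives

$$
\mathbb ED_t\lesssim\int_0^te^{\kappa\tau}(1+\dot\tau)\,\mathrm ds\lesssim e^{\kappa\tau(t)}. \tag{A.10}
$$

**Step 4: Comparing the posteriors.** Put $\delta_i=e^{-\kappa\tau}|y_i-y_i'|$ and $\delta=\sum_i\delta_i$. For $F\subset\omega$, put

$$w=\sum_{i\in F}\delta_ie^{-\kappa u_i}.$$

Extend $w$, $\psi$, $\hat\psi$ and $A$ by zero to families not contained in $\omega$, and likewise for the primed quantities. The kernel $Q(\cdot\mid F)$ depends only on the signed clusters and not on their coefficients. So $\pi$ and $\pi'$ are densities with respect to the same measure. We claim that

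$$
|\psi-\psi'|\lesssim w\hat\psi+w'\hat\psi'+\beta\|h\|_C\|G-G'\|_C(\psi+\psi'). \tag{A.11}
$$

If $F$ belongs to $\omega$ only, then some $i\in F$ has $\delta_i=e^{\kappa u_i}$. Then $w\ge1$ and the claim holds. The case where $F$ belongs to $\omega'$ only is symmetric.

Suppose $F$ belongs to both. Since $\delta_i=e^{\kappa\max(u_i,u_i')}(1-e^{-\kappa|u_i-u_i'|})$, we have

$$1\wedge|u_F-u_F'|_1\lesssim w\wedge w'.$$

This proves (A.11) when $|u_F-u_F'|_1>1$. Otherwise, write $\psi=r\sqrt{p}$ and $\psi'=r'\sqrt{p'}$, where $p$ and $p'$ are the values of $p_t$ at $u_F$ and $u_F'$. The factors $r$ and $r'$ vanish together. When they are positive, (R1) gives

$$|\log(r/r')|\lesssim|u_F-u_F'|_1+\beta\|h\|_C\|G-G'\|_C.$$

By symmetry, assume $r\ge r'$. Lemma 14 then gives

$$
|\psi-\psi'|\le(r-r')\sqrt p+r'\big|\sqrt p-\sqrt{p'}\big|\le\psi\log(r/r')+|u_F-u_F'|_1(\hat\psi+\hat\psi').
$$

This proves (A.11).

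Next, $w^2\le\delta\,V(u_F)^2\sum_{i\in F}\delta_i$. Exchanging the sums over $F$ and $i$ gives $\int w^2\hat\psi^2\le\delta^2RL$. Normalising two nonzero vectors multiplies their distance by at most two divided by the larger norm. Hence

$$
\mathrm{Hel}:=\Big(\int\big(\sqrt\pi-\sqrt{\pi'}\big)^2\Big)^{1/2}\lesssim\delta\big(\sqrt R+\sqrt{R'}\big)+\beta(M+M')\|G-G'\|_C. \tag{A.12}
$$

**Step 5: The differential inequality.** Pointwise,

$$
|A\pi-A'\pi'|_1\le|A-A'|_1(\pi\wedge\pi')+2\big(|A|_1\sqrt\pi+|A'|_1\sqrt{\pi'}\big)\big|\sqrt\pi-\sqrt{\pi'}\big|.
$$

The integral of the second term is $\lesssim(1+\dot\tau)(M+M')\,\mathrm{Hel}$.

The first term involves only families common to both solutions. For these, $e^{\kappa\min(u_i,u_i')}|u_i-u_i'|\le\delta_i/\kappa$, and in case (a) the ratio $\dot\sigma/\sigma$ is bounded on $[0,\bar t]$. Therefore

$$|A_i-A_i'|\lesssim\mathbf 1_{i\in F}\,\delta_i\,(\dot\tau+1+|g|+|g'|).$$

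Since $\int\mathbf 1_{i\in F}\,\pi\le1\wedge R\le\sqrt R$, the integral of the first term is $\lesssim\delta(\dot\tau\sqrt R+M+M')$.

Also, $\|\int h(\pi-\pi')\|_C\le(M+M')\,\mathrm{Hel}$. Insert these bounds and (A.12) into (A.9), (A.3) and (A.6), and use $e^{\kappa\tau}\delta\le D_t$. We obtain $\dot D_t\le\Lambda_tD_t$ for almost every $t$, where

$$
\Lambda_t\lesssim(M+M')\Big\{1+(1+\dot\tau)\big[\sqrt R+\sqrt{R'}+\beta(M+M')\big]\Big\}.
$$

**Step 6: The initial time.** Step 2 and the Cauchy–Schwarz inequality give

$$\mathbb E\Lambda_t\lesssim1+\dot\tau\big(\sqrt{\eta(t)}+\beta(t)\big).$$

The factor multiplying $\dot\tau$ is bounded and tends to zero as $t\to0$. Put $T=-\tau(t_0)$, which tends to infinity as $t_0\to0$. Then $\mathbb E\int_{t_0}^{\bar t}\Lambda_s\,\mathrm ds=o(T)$.

By Markov's inequality and (A.10), with probability tending to one,

$$
\int_{t_0}^{\bar t}\Lambda_s\,\mathrm ds\le\kappa T/3\qquad\text{and}\qquad D_{t_0}\le e^{-2\kappa T/3}.
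$$

On this event, Grönwall's inequality gives $\sup_{t_0\le t\le\bar t}D_t\le e^{-\kappa T/3}$. Letting $t_0\to0$ shows that $D\equiv0$ almost surely. Hence $X=X'$. ∎

It remains to prove the two lemmas used in Step 2.

**Lemma 14.** *There is a measurable $\hat p_t\ge p_t$, with values in $[0,\infty]$, such that for all $u,u'$,*

$$
\big|\sqrt{p_t(u)}-\sqrt{p_t(u')}\big|\le|u-u'|_1\big(\sqrt{\hat p_t(u)}+\sqrt{\hat p_t(u')}\big).
$$

*Moreover, $t\mapsto q_t:=j\,V^2\hat p_t$ is continuous from $[0,\bar t]$ into $L^1$ of the measure $\mathrm du\,Q(\mathrm d\ell\mid F)\sum_k\bar\nu^{\otimes k}(\mathrm dF)/k!$.*

*Proof.* In case (a), $\sqrt{p_t}$ is proportional to $e^{-|g|^2/4}$. If $|g|\le|g'|$, then

$$
0\le\sqrt{p_t(u)}-\sqrt{p_t(u')}\le\sqrt{p_t(u)}\,\min\Big\{1,\frac{|g'|^2-|g|^2}4\Big\}\le\sqrt{p_t(u)}\,(1+|g|)\,|g-g'|.
$$

So we may take $\hat p_t=p_t\,(1+(1+|g|)/\sigma)^2$. For fixed $(F,\ell)$, the function $V^2\hat p_t$ depends continuously on $t$ in $L^1(\mathrm du)$. By (A.7), its norm is $\lesssim V(\vartheta)^3$. Dominated convergence finishes this case.

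In case (b), nothing depends on $t$. Let $n$ be the dimension of $u$. If $n=0$, take $\hat p=p$. Otherwise put $\phi=\sqrt p$, and let $\mathcal M$ be the centred maximal operator over radii at most one. Integrating along segments shows that, at a Lebesgue point $u$ and for $a\le1$, the average of $|\phi-\phi(u)|$ over $B(u,a)$ is at most $a\,\mathcal M|\nabla\phi|(u)$.

Let $u,u'$ be Lebesgue points at Euclidean distance $b\le1/n$. The intersection of $B(u,nb)$ and $B(u',nb)$ occupies at least the fraction $(1-\frac1{2n})^n\ge\frac12$ of each ball. Averaging over it gives

$$|\phi(u)-\phi(u')|\le2nb\,\big(\mathcal M|\nabla\phi|(u)+\mathcal M|\nabla\phi|(u')\big).$$

If $b>1/n$, then trivially $|\phi(u)-\phi(u')|\le nb\,(\phi(u)+\phi(u'))$. So we take

$$\sqrt{\hat p}=(1+2n)(\phi+\mathcal M|\nabla\phi|)$$

at Lebesgue points, and $\hat p=\infty$ on the remaining null set.

The weight $V$ changes by at most a factor $e$ over unit distance, so $V\,\mathcal M|\nabla\phi|\le e\,\mathcal M(V|\nabla\phi|)$. The dimension-free maximal inequality and the bound $1+2n\le V$ give

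$$
\int_{\mathbb R^n} V^2\hat p\,\mathrm du\lesssim\int_{\mathbb R^n} V^4\big(1+|\nabla\log p|^2\big)\,p\,\mathrm du.
$$

By Hypothesis 4, the right-hand side has finite expectation over $(F,\ell)$. ∎

**Lemma 15.** *The function $\eta(t)=\mathbb ER$, with $R$ as in (A.8), is bounded on $(0,\bar t]$ and tends to zero as $t\to0$.*

*Proof.* By (A.5), the Mecke formula and $\mathbb E_0e_t=1$, we have $\eta(t)\le\|q_t\|_1$. This proves boundedness.

For an integrable function $q(F,u)\ge0$, define

$$
N_\tau(q)=\mathbb E_0\sup_{c\in\omega}\sum_{F\ni c}\frac{q(F,\theta_F-\tau\mathbf 1)}{\prod_{c'\in F}\rho(\theta_{c'})}.
$$

This functional is monotone and subadditive in $q$. By the Mecke formula it is at most $\|q\|_1$.

We first show that $N_\tau(q)\to0$ as $\tau\to-\infty$. By truncation, it suffices to treat $q\le k$ supported on families whose clusters all satisfy $|c|\le k$ and $|u_c|_\infty\le k$. Let $U_\tau$ be the corresponding set of pairs $(c,\theta)$, and let $\rho_\tau=\inf_{U_\tau}\rho$. Then

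$$
N_\tau(q)\le\frac k{\rho_\tau}\,\mathbb E_0\prod_{(c,\theta)\in\omega\cap U_\tau}\Big(1+\frac1{\rho(\theta)}\Big)
=\frac k{\rho_\tau}\exp\Big(\int_{U_\tau}\frac{\mathrm d\Pi}{\rho}\Big)\le\frac k{\rho_\tau}\,e^{(2k)^k}.
$$

By (R2), $\rho_\tau\to\infty$, which proves this limit.

Now put $\bar q=\int q_0\,Q(\mathrm d\ell\mid F)$. Pinsker's inequality gives $\mathbb E_0|e_t(h,G)-1|\le2\wedge(\beta\|h\|_C/\Gamma)$. Using

$$q_te_t\le q_0+|q_t-q_0|\,e_t+q_0\,|e_t-1|,$$

together with (A.5) and the Mecke formula, we obtain

$$
\eta(t)\le N_{\tau(t)}(\bar q)+\|q_t-q_0\|_1+\big\|q_0\cdot\big(2\wedge(\beta\|h\|_C/\Gamma)\big)\big\|_1.
$$

As $t\to0$, the three terms tend to zero by the preceding paragraph, Lemma 14 and dominated convergence, respectively. ∎

## A.5 Proof of Theorem 8

Lemma 9 gives an exact solution $(X,W)$ on $[0,1]$. Fix $\bar t<1$. Take two conditionally independent copies of $X|_{[0,\bar t]}$ given $(X_0,W|_{[0,\bar t]})$. Proposition 11, which does not require adaptedness, shows that they agree. Hence $X|_{[0,\bar t]}$ is almost surely a Borel function of $(X_0,W|_{[0,\bar t]})$. By continuity at time one, $X$ is strong on $[0,1]$. Proposition 11 and continuity also give uniqueness on $[0,1]$.

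For the second assertion, write $x_t=J_t+\alpha z'+\gamma z$. The regression used in (A.6) gives

$$f_N(t,x)=\chi x+\mathbb E\big[P_N(\dot J_t-\chi J_t)\mid P_Nx_t=x\big].$$

The conditional expectation is a ratio of convolutions of finite measures with a nondegenerate Gaussian density. It is therefore locally Lipschitz in $x$, uniformly for $t\le\bar t$. So the discretised equation is pathwise unique, and its exact solution from Lemma 9 is strong.

Construct every $X^N$ from $(P_NX_0,P_NW)$. By Lemma 9, the triples $(X^N,X,W)$ are tight. Each limit point consists of two exact solutions with the same initial value and the same noise. These solutions agree, so $\sup_t\|X_t^N-X_t\|\to0$ in probability. ∎

## A.6 Proof of Theorem 12

**Part 1.** Let $X$ be an exact solution. By Lemma 10, the finite set $S^*=S(X_t)$ does not depend on $t\in(0,1)$. The pair $(X_t,S^*)$ has the law of $(x_t,S(\xi_0)\cup S)$. Letting $t\to0$ shows that $(X_0,S^*)$ has the law of $(\xi_0,S(\xi_0)\cup S)$. Hence $S^*\setminus S(X_0)$ has the law of $S$ and is independent of $X_0$.

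If $X$ is strong, then $S^*$ is measurable with respect to $(X_0,W|_{[0,t]})$ for every $t>0$. By Blumenthal's zero–one law, it is almost surely a function of $X_0$. So $S$ is deterministic, and Hypothesis 4(i) forces it to be empty. This is a contradiction.

**A common argument for Parts 2 and 3.** Identify steps with their locations. Suppose $\tilde S\subseteq S$ is determined by $\xi_1$ and is nonempty with positive probability. Suppose also that, for almost every $t$, it is almost surely a function of $x_t$.

By Hypothesis 4(i), the probability of the event $B=\{\tilde S\cap(0,y]\ne\emptyset\}$ is continuous in $y$. Choose $y$ so that $0<\mathbb P(B)<1$. Conditioning on $B$ does not change the law of the source. It also leaves the drift unchanged almost everywhere for the conditioned marginals, because $B$ is determined by $x_t$.

Lemma 9, applied to the conditioned interpolant, now gives a solution of the original MB-SDE with marginals at most $\mu_t/\mathbb P(B)$. Its terminal law is $\mathrm{Law}(\xi_1\mid B)$, which differs from $\mu_1$. It remains to find $\tilde S$ in each case.

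**Part 2.** For $x\in L^2(0,1)$, let $\Delta_yx$ be the limit of its right averages at $y$ minus the limit of its left averages, wherever both exist. By Lebesgue differentiation, $\Delta_yx=0$ for almost every $y$.

There are only countably many $y$ with $\Delta_yx\neq0$. To see this, fix rationals $a<b$ and $r>0$. Consider the points where all left averages over lengths below $r$ are less than $a$, and all such right averages exceed $b$. Two such points cannot be closer than $r$, since the average between them would be both less than $a$ and greater than $b$. Downward jumps are treated in the same way.

Let $A\not\ni0$ be the given null set of heights, which we may take to be Borel. By independence and the assumption on locations, almost surely $\Delta_y\xi_0=0$ for all $y\in S$. Hence $\Delta_yx_t=\beta a_y$ on $S$. Off $S$, we have $\Delta_yx_t=\alpha\Delta_y\xi_0$ wherever either side is defined.

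Since $\dot\tau>0$ and the source has countably many jumps, the set of times $t$ at which one of them has height in $e^{\tau(t)}A$ is null. By Fubini's theorem, for almost every $t$ we have, almost surely,

$$\{y:\Delta_yx_t\in\beta(t)A\}=\{y\in S:a_y\in A\}.$$

We take this set as $\tilde S$.

**Part 3.** Let $k$ be the smallest integer for which some Lebesgue-null Borel family $A$ of $k$-point sets contains a subset of $S$ with positive probability. Such a $k$ exists because the locations do not have densities.

By minimality, subsets of $S$ with fewer than $k$ points have absolutely continuous laws. The source locations are uniform, independent of each other and independent of $S$. Hence almost surely no $k$-point subset of $S(x_t)$ that contains a source location belongs to $A$. For every $t\in(0,1)$, the set

$$\tilde S=\bigcup\{c\in A:c\subseteq S\}=\bigcup\{c\in A:c\subseteq S(x_t)\}$$

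is therefore almost surely a function of $x_t$. It is nonempty with positive probability, as required. ∎
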